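\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{\bf How Many Significance Tests Can a Differentially Private Server Verify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verification server tells analysts whether their regression coefficients are significant in a confidential dataset. We determine how many wrong verdicts it must give when all queries share one privacy budget $\rho$. The answer depends on the number of records $n$ and on the crowding $F$, which is the expected number of $t$-statistics per unit length at the critical values. For balanced collections of Gaussian regressions with $F$ polynomially between $\sqrt n$ and $n$, the least possible expected number of wrong verdicts is
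\[
(12-8\sqrt2+o(1))\,F^2/(\rho n).
\]
The lower bound covers all private servers. It is attained by an interactive, polynomial-time server that satisfies truncated concentrated differential privacy and needs no bounds on the data. A batch server attains the same rate, up to a factor $n^{o(1)}$, under pure differential privacy for almost $n$ separate regressions. Finally, when the number of tests $k$ far exceeds $n$, we find the limiting optimal power curve. It shows that privacy itself forces a multiplicity correction to level $n/k$.
\end{abstract}

\section{Introduction}

An analyst who fits a regression to synthetic data would like to know whether the confidential data give the same sign and significance. Verification servers were proposed to answer such questions (Reiter et al., 2009). Barrientos et al.\ (2019) gave a differentially private answer for a single coefficient, and evaluated it in part by the probability that its verdict matches the confidential one. They identified the handling of many test statistics on a finite budget as a key open problem.

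This problem limits the lifetime of any server, since all of its users draw on one budget. Releasing $k$ noisy $t$-statistics requires Laplace noise of order $k/\sqrt n$ or Gaussian noise of order $\sqrt{k/n}$. A verdict, however, is much coarser than a statistic, and it reveals almost nothing about an individual unless the statistic is near a critical value. It is therefore not clear how many verdicts a budget can buy.

In this article, we answer this question for Gaussian linear models. Let $F$ be the expected number of $t$-statistics per unit length at the critical values, and let $\rho$ be the budget. There are three main results.
\begin{itemize}
\item[i)] When $F$ is polynomially smaller than $\sqrt n$, a private server can get every verdict right. Between $\sqrt n$ and $n$, every private server gives at least $(12-8\sqrt2-o(1))F^2/(\rho n)$ wrong verdicts on average. For balanced designs an explicit server attains this bound, including the constant (Theorem \ref{thm:main}). The number of queries $k$ does not otherwise appear in the formula, and it may exceed every power of $n$.
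\item[ii)] Under pure $\epsilon$-differential privacy, the definition used by Barrientos et al., the optimum for a batch of up to almost $n$ separate regressions is $F^2n^{-1+o(1)}$ (Theorem \ref{thm:pure}).
\item[iii)] When $k/n\to\infty$, the best power of private level-$\alpha$ tests against an isolated effect of $\theta$ standard errors is $\alpha+(1-\alpha)\Phi(|\theta|-c^*)+o(1)$. Here $\Phi$ is the standard normal distribution function and $1-\Phi(c^*)=n/k$ (Theorem \ref{thm:power}).
\end{itemize}

The server computes the true verdict and flips it with a probability that decays, as a squared hyperbolic secant, with the distance to the critical value. The Fisher information of this rule is exactly proportional to its probability of error, so the server pays only for its expected mistakes. These payments depend on the confidential data, and we show how to track them secretly while keeping a worst-case guarantee. The lower bound uses a differential identity satisfied by the same flipping probability. The identity converts the accuracy of any server into information about individual records.

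Most work on private significance tests treats one hypothesis at a time (e.g., Alabi and Vadhan, 2022; Kazan et al., 2023; Brown et al., 2026; Hung, 2026). Dwork et al.\ (2021) treat multiple testing at a cost that grows with the number of discoveries. The idea of paying only for borderline queries comes from the sparse vector technique (Dwork et al., 2009) and its refinements (Bun et al., 2017). The closest work is the target charging method of Cohen and Lyu (2023), recently extended to individual accounting in arXiv:2612.17559. Given a surrogate for the $t$-statistic with sensitivity $n^{-1/2+o(1)}$, these methods would give $F^2n^{-1+o(1)}$ errors under approximate differential privacy. Thus the exponent in the upper bound of (i) is within reach of existing tools. Under pure privacy, such composition arguments stop at $F\approx\sqrt n$. Reconstruction and fingerprinting bounds (Dinur and Nissim, 2003; Bun et al., 2014) concern numerical accuracy and do not count wrong verdicts. To our knowledge, the lower bound and the attainment of its constant in (i) are new, as are (ii) and (iii).

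Our proofs borrow several ideas. Separate accounts for each record are due to Feldman and Zrnic (2021), whose charges cannot depend on other confidential records. Private tests of data-dependent privacy losses appear in Redberg et al.\ (2023), building on Dwork and Lei (2009) and Papernot et al.\ (2018). Our soft removal of outliers follows Tsfadia et al.\ (2022) and Brown et al.\ (2023). Cuff and Yu (2016) relate privacy to conditional mutual information, and Alghamdi et al.\ (2023) use Fisher information to design additive noise. Our flipping probability solves a transition problem of the type studied by Modica and Mortola (1977). The proof of (ii) uses the inverse sensitivity mechanism (Asi and Duchi, 2020; Hopkins et al., 2023).

Section \ref{sec:review} reviews the privacy definitions. Section \ref{sec:server} presents the server and proves that it is private. Section \ref{sec:theory} states the optimality results, which are proved in the supplementary material following the text. Section \ref{sec:illus} illustrates them and discusses tuning, and Section \ref{sec:concl} concludes.

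\section{Review of Differential Privacy}\label{sec:review}

A dataset $D$ has $n$ positions, each of which holds a record or is blank. Let $D^{-i}$ be $D$ with position $i$ made blank. We call $D$ and $D^{-i}$ neighbors. Let $P_D$ be the distribution of the whole exchange between the server and an analyst, who may choose queries adaptively.

\begin{definition}[Bun et al., 2018]
A server satisfies $(\rho,\omega)$-truncated concentrated differential privacy (tCDP) if, for all analysts, all ordered pairs of neighbors $(D,D')$, and all $1<\beta<\omega$,
\[
\frac1{\beta-1}\log E_{P_D}\{(dP_D/dP_{D'})^{\beta-1}\}\le\rho\beta .
\]
\end{definition}

This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy whenever $\log(1/\delta)\le(\omega-1)^2\rho$. For our server, $\omega$ is a power of $n$.

The lower bounds use a weaker requirement. A server is \emph{$\rho$-KL private} if ${\rm KL}(P_D\|P_{D^{-i}})\le\rho$ for all $D$ and $i$. This follows from $(\rho,\omega)$-tCDP. It also follows, with $\rho=\epsilon^2/2$, from $\epsilon$-differential privacy ($\epsilon$-DP), which requires $P_D\le e^\epsilon P_{D'}$ (Bun and Steinke, 2016). Any fixed record can play the role of the blank in our lower bounds. Hence they also apply when neighbors are defined by replacing a record.

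We use one form of the matrix Chernoff bound (Tropp, 2012). Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $R$, and that their sum has mean $\mu I$. Then the sum is $\succeq\mu I/2$ except with probability at most $d\exp\{-\mu/(8R)\}$.

\section{The Differentially Private Verification Server}\label{sec:server}

A query maps record $i$ to a vector $z_i\in\mathbb R^{p+1}$, consisting of $p<n$ predictors followed by a response. Blanks are mapped to zero. The coefficient of interest is the first one. Fix a finite set $\cC$ of critical values. The \emph{verdict} for a statistic $t$ is $v(t)=(\mathbb I\{t>c\})_{c\in\cC}$. For example, $\cC=\{-1.96,0,1.96\}$ gives sign and significance. Throughout, $C$ denotes a constant that may change from line to line. In this section it depends only on $|\cC|$.

We regard the $t$-statistic $T$ as a function of the Gram matrix $V=\sum_iz_iz_i^\top$. With $\Omega=V^{-1}$, the partial correlation is $r(V)=-\Omega_{1,p+1}/\sqrt{\Omega_{11}\Omega_{p+1,p+1}}$. Let $\tau(r)=\sqrt{n-p}\,r/\sqrt{1-r^2}$ for $|r|\le1/2$, continued along its tangent lines elsewhere, and set $t(V)=\tau(r(V))$. Then $t(V)=T$ unless both exceed $\sqrt{(n-p)/3}$ in magnitude, in which case they have the same sign. The \emph{influence} of record $i$ is the directional derivative $\psi_i=\partial t(V)[z_iz_i^\top]$. For singular $V$, we set $t(V)=\psi_i=0$.

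\begin{lemma}\label{lem:smooth}
Let $V\succ0$, $\pm W\preceq aV$, and $\pm(V'-V)\preceq bV$ with $b\le1/2$. Then
\[
|\partial t(V)[W]|\le C\sqrt n\,a,\qquad |\partial t(V')[W]-\partial t(V)[W]|\le C\sqrt n\,ab .
\]
\end{lemma}
\begin{proof}
Let $\tilde V=V^{-1/2}V'V^{-1/2}$. For some unit vectors $x,y$ depending only on $V$,
\[
r(V')=-x^\top\tilde V^{-1}y\,/\,(x^\top\tilde V^{-1}x\cdot y^\top\tilde V^{-1}y)^{1/2}.
\]
On $\|\tilde V-I\|\le1/2$, the first two derivatives of this expression are bounded in operator norm by absolute constants. Also, $\tau'$ is bounded by $C\sqrt n$ and is $C\sqrt n$-Lipschitz.
\end{proof}

We next specify the reply. Define
\[
\nu(x)=\sech^2\!\big(|x|+\log(1+\sqrt2)\big),\qquad\text{so that}\quad \nu(0)=\tfrac12,\quad\int\nu=2-\sqrt2 .
\]
Given a width $w$ and a statistic $t$, we flip each bit $\mathbb I\{t>c\}$ independently with probability $\nu((t-c)/w)$. Let $q_a(t)$ be the probability of reply $a$. It is continuously differentiable in $t$. Since $(\nu')^2=4\nu^2(1-\nu)$ away from zero, the Fisher information of the reply is
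\begin{equation}\label{eq:J}
J(t)=\sum_a\frac{q_a'(t)^2}{q_a(t)}=\frac4{w^2}\sum_{c\in\cC}\nu\Big(\frac{t-c}w\Big).
\end{equation}
Both $\log q_a$ and $\log J$ are $(C/w)$-Lipschitz.

On well-behaved data, a reply costs record $i$ about $J(t)\psi_i^2/2$. Two obstacles prevent us from simply adding up these costs. First, influences are unbounded. We therefore screen records against the blocks of a random partition. Unlike Barrientos et al., we use the blocks only for screening, and compute the statistic from the pooled data. Second, the costs depend on the whole dataset, so removing one record can change the time at which every other record exhausts its budget. We therefore phase records out gradually, and stop at a random time if many approach their limits. Everything except the replies and the stopping time remains secret.

\medskip
\noindent{\bf Algorithm 1.} The parameters are $\rho$, $w$, a tolerance $\gamma$, and the number of queries $k$. Assign each position independently and uniformly to one of $M=\lceil\gamma n\rceil$ blocks. Set the outlier scores $o_i$ and the bills $B_i$ to zero. For each query, do the following.
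\begin{enumerate}
\item Let $V_l$ be the Gram matrix of block $l$. Say that block $l$ \emph{covers} $i$ if $z_iz_i^\top\preceq V_l$. Replace $o_i$ with the maximum of $o_i$ and the fraction of blocks that do not cover $i$.
\item Set
\[
s_i=\min\Big\{2,\max\Big(8o_i,\frac{B_i-\rho}{\gamma\rho}\Big)\Big\},\quad g_i=\min(1,2-s_i),\quad U=\sum_{i=1}^n n^{\min(s_i,1)-1}.
\]
\item Stop permanently with probability $1-e^{-H}$, where $H=(kn)^{-2}\exp\{\gamma^3\min(U,\gamma^{-4})\}$.
\item Compute $t$ and all $\psi_i$ at $V=\sum_ig_iz_iz_i^\top$. Release $a$ with probability $q_a(t)$.
\item Add the charge $J(t)(\psi_i^2+\gamma/n)/2$ to each $B_i$.
\end{enumerate}

The algorithm uses polynomially many arithmetic operations. We compare it with the \emph{ideal server}, which performs only steps 4 and 5, with all $g_i=1$. The next theorem assumes no statistical model.

\begin{theorem}\label{thm:privacy}
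There are constants $C,\gamma_0>0$, depending only on $|\cC|$, such that the following holds. Suppose that $\gamma\le\min\{\gamma_0,\rho,1/(6\log(kn))\}$ and $\gamma^{-10}n^{-1/2}\le w\le1$.
\begin{itemize}
\item[(a)] Algorithm 1 satisfies $((1+C\gamma)\rho,1/\gamma)$-tCDP.
\item[(b)] Fix a dataset and an analyst. Let $\mathcal E$ be the event that, for the ideal server, all final bills are at most $\rho$ and every query has $V\succ0$ and $\max_iz_i^\top V^{-1}z_i\le1/(48\gamma n\log(kn))$. The two servers can be coupled to give identical replies except with probability $P(\mathcal E^c)+3/(kn)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Note that $n\ge\gamma^{-20}$. It suffices to prove the bound conditionally on the partition and the analyst's randomness. Compare the runs on $D$ and $D^{-i_0}$ along a common transcript, marking the second run with primes. The internal variables of both runs are determined by the queries. Call a query \emph{regular} if $\max(U,U')\le\gamma^{-4}$. Since $U$ and $U'$ never decrease, the regular queries form an initial segment.

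\emph{Step 1: the runs stay close.} We claim that, if all earlier queries were regular, then
\begin{equation}\label{eq:close}
|s_i-s_i'|\le C_1\gamma^8\qquad(i\ne i_0).
\end{equation}
Call $i\neq i_0$ \emph{live} if $\min(o_i,o_i')<1/4$, and call $i_0$ live if $o_{i_0}<1/4$. A record that is not live contributes to neither $V$ nor $V'$, and it never becomes live again.

Consider a regular query at which \eqref{eq:close} holds. A record with $g_i<1$ contributes 1 to $U$, so each run has at most $\gamma^{-4}$ such records. Hence
\[
\xi:=\sum_{i\ne i_0}|g_i-g_i'|\le2C_1\gamma^4\le1 .
\]
Let $V^\circ$ be the sum of $V_l$ over the blocks containing neither $i_0$ nor a record with $\min(g_i,g_i')<1$. Then $V,V'\succeq V^\circ$, and at most $2\gamma^{-4}+1\le M/4$ blocks are left out. Each live record is covered by at least $M/2$ of the retained blocks, so $z_iz_i^\top\preceq(2/M)V^\circ$. Therefore
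\[
\pm(V-V')\preceq(4/M)V^\circ,\qquad \pm(V-V'-g_{i_0}z_{i_0}z_{i_0}^\top)\preceq(2\xi/M)V^\circ .
\]
In particular, $V$ is singular if and only if $V'$ is. Put $\Delta=1/(\gamma\sqrt n)$, so that $\sqrt n/M\le\Delta\le\gamma^9w$. By Lemma \ref{lem:smooth}, or trivially in the singular case,
\begin{equation}\label{eq:shift}
|t-t'|\le C\Delta,\qquad|t-t'-g_{i_0}\psi_{i_0}|\le C\Delta(\xi+1/M).
\end{equation}
Likewise, $|\psi_i|\le C\Delta$ for live $i$, and $|\psi_i-\psi_i'|\le C\Delta/M$ for live $i\ne i_0$. The logarithms of the two charges to a live $i\ne i_0$ thus differ by at most
\[
C\Delta/w+C\Delta^2n/(\gamma M)\le C_2\gamma^9 .
\]
The constant $C_2$ does not depend on $C_1$, because we used only $\xi\le1$.

We now prove \eqref{eq:close} by induction. If $i$ is not live, then $s_i=s_i'=2$. If $i$ is live, it was live at every earlier query, so its two bills agree within a factor $\exp(C_2\gamma^9)$. The quantity $(B-\rho)/(\gamma\rho)$, truncated to $[0,2]$, is a $(2/\gamma)$-Lipschitz function of $\log B$. Also $|o_i-o_i'|\le1/M$, since only one block differs. Thus \eqref{eq:close} holds with $C_1=2C_2+1$.

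\emph{Step 2: the total cost.} A charge to a live record at a regular query is at most $C\gamma^{18}$. Record $i_0$ has positive weight only while it is live and $B_{i_0}<(1+2\gamma)\rho$. Summing over the regular queries answered, we get $\sum J(t)(g_{i_0}\psi_{i_0})^2/2\le(1+3\gamma)\rho$. At the last of these queries $U<n$, so some record has $s_i<1$. The terms $\gamma/n$ in its bill show that $\sum J(t)/2\le2\rho n/\gamma$. By \eqref{eq:shift},
\[
(t-t')^2\le(1+\gamma)(g_{i_0}\psi_{i_0})^2+C\gamma^7\Delta^2 .
\]
Consequently, along every transcript,
\begin{equation}\label{eq:total}
\sum_{\rm regular}J(t)(t-t')^2/2\le(1+C\gamma)\rho .
\end{equation}

\emph{Step 3: regular replies.} Let $\ell_a=\log\{q_a(t)/q_a(t')\}$ at a regular query, so that $|\ell_a|\le C\gamma^9$. Let $0<x\le2/\gamma$. Since $\sum_aq_a(t')(e^{\ell_a}-1)=0$,
\[
\sum_aq_a(t)e^{x\ell_a}-1\le\frac{x(1+x)}2\sum_aq_a(t')\ell_a^2e^{(1+x)|\ell_a|}
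\le x(1+x)(1+\gamma)\frac{J(t)(t-t')^2}2 .
\]
For the second inequality, apply Cauchy--Schwarz to $\ell_a=\int_{t'}^t(\log q_a)'$, and note that $q_a$ and $J$ vary by a factor of at most $\exp(C\gamma^9)$ on the interval. The same bound holds with the runs exchanged.

Write the log-likelihood ratio of the transcript, in either direction, as $\Lambda_1+\Lambda_2$, where $\Lambda_1$ comes from the replies to regular queries. The last display provides an exponential supermartingale, and \eqref{eq:total} then gives
\begin{equation}\label{eq:mgf}
Ee^{x\Lambda_1}\le\exp\{x(1+x)(1+C\gamma)\rho\}.
\end{equation}

\emph{Step 4: stopping and irregular replies.} Up to and including the first irregular query, \eqref{eq:close} gives $U\le n^{C_1\gamma^8}U'+1$, and vice versa. Hence $\min(U,\gamma^{-4})$ and $\min(U',\gamma^{-4})$ differ by at most 2. From that query on, both lie in $[\gamma^{-4}-2,\gamma^{-4}]$. Thus $|\log(H/H')|\le2\gamma^3$ at all queries, and $H,H'\ge n^4/2$ at irregular ones.

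Stopping contributes at most $2\gamma^3$ to $\Lambda_2$. Each decision to continue contributes at most $|H-H'|\le3\gamma^3\min(H,H')$. Since $|t|,|t'|\le C\sqrt n$ always, an irregular reply contributes at most $C\sqrt n/w\le n\le\gamma^3\min(H,H')$. We can realize the stopping rule by drawing one standard exponential variable $Z$ and continuing while the accumulated hazard is at most $Z$. Then $\Lambda_2\le4\gamma^3(1+Z)$, so $Ee^{x\Lambda_2}\le e^{12\gamma^3x}$ for $0<x\le2/\gamma^2$.

Combine this with \eqref{eq:mgf} by H\"older's inequality, with exponents $1+\gamma$ for $\Lambda_1$ and $1+1/\gamma$ for $\Lambda_2$. For $1<\beta<1/\gamma$, the divergence in Definition 1 is at most
\[
\{1+(\beta-1)(1+\gamma)\}(1+C\gamma)\rho+12\gamma^3\le\beta(1+C'\gamma)\rho .
\]

(b) The ideal interaction is independent of the partition, so condition on it and suppose that $\mathcal E$ holds. By the matrix Chernoff bound, $V_l\succeq V/(2M)$ for all blocks and queries, except with probability $kn^2(kn)^{-3}\le1/(kn)$. In that case every block covers every record. Inductively, all $s_i=0$, all $g_i=1$, and $U=1$. The probability of ever stopping is then at most $2/(kn)$.
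\end{proof}

\section{Theoretical Properties}\label{sec:theory}

We now let $n\to\infty$, keeping $\rho$ and a number $\zeta\in(0,1/4)$ fixed. All $o(1)$ terms are uniform over records and queries.

\medskip
\noindent{\bf Assumption A1.} {\it The dataset contains outcome vectors $y_m=\mu_m+\sigma_me_m$, where the $e_m\sim N(0,I_n)$ are independent. Query $j\le k$ regresses an outcome $y_{m(j)}$ on a fixed, full-rank design $X_j$ whose leverages are at most $n^{-1+o(1)}$. The part of $\mu_{m(j)}/\sigma_{m(j)}$ orthogonal to the columns of $X_j$ has entries of size at most $n^{-1/4}$. Finally, $\log k=n^{o(1)}$.}
\medskip

Let $u_j=(u_{ij})_{i\le n}$ be the residual of the first column of $X_j$ on the others, scaled to unit length. Then $\theta_j=u_j^\top\mu_{m(j)}/\sigma_{m(j)}$ is the coefficient measured in standard errors. The $\theta_j$ are unrestricted. A repeated query can be answered at no further cost, so a lower bound must exclude near duplicates.

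\medskip
\noindent{\bf Assumption A2.} {\it Each outcome is used by at most $n^{1/2-\zeta}$ queries. Distinct queries $j,l$ with the same outcome satisfy $|u_j^\top u_l|\le n^{-1/2+o(1)}$.}

\subsection{The number of wrong verdicts}

Let $N$ be the number of queries whose reply is missing or differs from $v(T_j)$. With $\varphi$ the standard normal density, define
\[
f_j=\sum_{c\in\cC}\varphi(c-\theta_j),\qquad F=\sum_{j=1}^kf_j,\qquad h=\max_i\frac1F\sum_{j=1}^kf_ju_{ij}^2 .
\]
We call $F$ the \emph{crowding}. Under {\bf A1}, $1/n\le h\le n^{-1+o(1)}$. The queries are \emph{balanced} if $h=(1+o(1))/n$, meaning that no record has unusual leverage on average over the queries.

\begin{theorem}\label{thm:main}
Fix $\cC$, assume {\bf A1} and {\bf A2}, and let $\kappa=12-8\sqrt2\approx0.686$. For (a) and (b), suppose that $n^{1/2+\zeta}\le F\le n^{1-\zeta}$.
\begin{itemize}
\item[(a)] Every $\rho$-KL private server has $E(N)\ge(\kappa-o(1))F^2/(\rho n)$. This holds even if the server knows all queries, designs, and parameters in advance.
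\item[(b)] Algorithm 1 can be tuned, with $w=(4-2\sqrt2+o(1))Fh/\rho$, to satisfy $(\rho,n^{\zeta/20})$-tCDP and $E(N)\le(\kappa+o(1))F^2h/\rho$.
\item[(c)] If $F\le n^{1/2-\zeta}$, Algorithm 1 achieves $E(N)\to0$ with the same privacy guarantee.
\end{itemize}
In particular, for balanced queries in the range of (a), the optimum is $(\kappa+o(1))F^2/(\rho n)$.
\end{theorem}

Comparisons of two equal groups are balanced. For a second example, draw $d$ independent Gaussian predictors and regress each of $d$ unrelated outcomes on each predictor, where $n^{1/4+\zeta}\le d\le n^{1/2-\zeta}$. With probability tending to one, these $d^2$ queries are balanced and satisfy {\bf A1} and {\bf A2}. For two-sided 5\% tests, the optimal number of wrong verdicts is then about $0.0094\,d^4/(\rho n)$.

\subsection{Pure differential privacy}

The remaining results concern separate regressions. The following assumption implies {\bf A2}.

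\medskip
\noindent{\bf Assumption A3.} {\it Each outcome is used by one query, and its mean lies in the column space of that query's design.}

\begin{theorem}\label{thm:pure}
Fix $\epsilon>0$ and $\cC$. Assume {\bf A1}, {\bf A3}, $k\le n^{1-\zeta}$, and $F\ge n^{1/2+\zeta}$. Consider servers that receive the queries as a batch and satisfy $\epsilon$-DP under replacement of a record. Their least possible $E(N)$ is $F^2n^{-1+o(1)}$. This rate is attained without knowledge of the $\mu_m$ or $\sigma_m$.
\end{theorem}

The server in this theorem is not computationally efficient. To see the size of the gain, take $k=n^{2/3}$ null coefficients. Dividing $\epsilon$ among Laplace mechanisms gives order $n^{2/3}$ wrong verdicts. Gaussian noise, which does not satisfy $\epsilon$-DP, gives order $n^{1/2}$. The optimum is $n^{1/3+o(1)}$.

\subsection{Power when tests outnumber records}

An analyst may care about power rather than agreement with the confidential verdicts. Under {\bf A3}, index outcomes by their queries. Let $P_0$ be a model in which every $\theta_j=0$, and obtain $P_{j,\theta}$ from it by adding $\theta\sigma_ju_j$ to $\mu_j$.

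\begin{theorem}\label{thm:power}
Fix $\alpha\in(0,1)$. Assume {\bf A1}, {\bf A3}, and $k/n\to\infty$. Define
\[
c^*=\Phi^{-1}(1-n/k),\qquad \Pi(\theta)=\alpha+(1-\alpha)\Phi(|\theta|-c^*).
\]
\begin{itemize}
\item[(a)] Suppose that a $\rho$-KL private server rejects each hypothesis $\theta_j=0$ with probability at most $\alpha$ under $P_0$. Then $k^{-1}\sum_jP_{j,\theta}(\text{reject }j)\le\Pi(\theta)+o(1)$, uniformly in $\theta$.
\item[(b)] Suppose that $\max_i\sum_ju_{ij}^2=O(k/n)$. There is a $(\rho,n^{\zeta/20})$-tCDP server such that, whenever at most $n^{1-\zeta}$ coefficients are nonzero, every test has level at most $\alpha$ and power at least $\Pi(\theta_j)-o(1)$.
\end{itemize}
\end{theorem}

Thus the best private test is asymptotically the ordinary test with critical value $c^*\sim\sqrt{2\log(k/n)}$, together with a coin toss that uses up the remaining level. The limiting curve is the same for every fixed $\rho$. Since $c^*$ lies below the Bonferroni critical value, the correction that privacy imposes is milder than the Bonferroni correction.

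\section{Illustration and Choice of $w$}\label{sec:illus}

Consider balanced two-sided 5\% tests of null coefficients, so that every $f_j$ equals $f=0.117$. Suppose that an agency tolerates a fraction $\eta$ of wrong verdicts. To leading order, Theorem \ref{thm:main} allows $k=\eta\rho n/(\kappa f^2)$ queries. Releasing statistics with Gaussian noise of variance $k/(2\rho n)$ allows only $k=\pi\eta^2\rho n/f^2$. Take $\rho=1/2$, $\eta=0.01$, and $n=49{,}436$, the sample size in Barrientos et al.\ (2019). The two formulas give about 26,000 and 570 queries, respectively. These figures evaluate asymptotic formulas and are not finite-sample guarantees.

The privacy of Algorithm 1 does not depend on choosing $w$ well. The proof of Theorem \ref{thm:main}(b) shows that overestimating $Fh$ by a constant factor multiplies the error bound by that factor. Underestimating it can make the server stop early. An agency can therefore choose $w$ from its synthetic data, or from the bound $f_j\le|\cC|/\sqrt{2\pi}$ and a bound on leverage, without spending budget.

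\section{Concluding Remarks}\label{sec:concl}

The capacity of a verification server is governed by the number of borderline results. Below crowding $\sqrt n$ it need make no errors, and between $\sqrt n$ and $n$ its errors grow quadratically. With many more than $n$ tests, it cannot detect an isolated effect of a fixed number of standard errors.

Some questions remain. The conditions of Theorem \ref{thm:privacy} require a very large $n$, so a deployed server would need a sharper finite-sample analysis. We have not determined the optimal constant for unbalanced queries, for replacement neighbors, or under pure privacy. We also do not know whether the rate in Theorem \ref{thm:pure} can be attained interactively or in polynomial time.

\section*{Supplementary Material}

Let $L=\log(kn)$, which is $n^{o(1)}$. A quantity is \emph{negligible} if it is eventually smaller than every power of $1/(kn)$. Write $Y_j=\theta_j+u_j^\top e_{m(j)}\sim N(\theta_j,1)$ and $\bar u=\max_{i,j}|u_{ij}|\le n^{-1/2+o(1)}$. Let $K_m(x)$ count the queries on outcome $m$ with $\dist(Y_j,\cC)\le x$.

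We often use the following consequence of the form of $\varphi$. If $c$ is fixed and $x=o(1/L)$, then
\begin{equation}\label{eq:dens}
\varphi(c+x-\theta_j)=(1+o(1))\varphi(c-\theta_j)+\text{a negligible term}.
\end{equation}
Indeed, the ratio tends to one when $|\theta_j|\le L$, and both densities are negligible otherwise.

\subsection*{S1. Linearization}

\begin{lemma}\label{lem:lin}
Under {\bf A1} and {\bf A2}, the following hold simultaneously outside an event of negligible probability. Here $e=e_{m(j)}$, and $V$ and $\psi_{ij}$ refer to query $j$ with unit weights.
\begin{itemize}
\item[(i)] $|e_i|\le L$, $|Y_j-\theta_j|\le L/4$, and $\sum_iu_{ij}^2e_i^2=1+O(n^{-1/2+o(1)})$.
\item[(ii)] $T_j=(1+O(n^{-1/2+o(1)}))Y_j$ and $z_i^\top V^{-1}z_i\le n^{-1+o(1)}$.
\item[(iii)] If $|\theta_j|\le L$, then $\psi_{ij}^2=u_{ij}^2e_i^2+o(1/n)$.
\item[(iv)] $K_m(x)\le C(L^2+n^{1/2-\zeta}x)$ for all $m$ and all $x>0$.
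\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Gaussian and weighted chi-squared tail bounds. Let $P$ be the hat matrix, so that $p={\rm tr}\,P=n^{o(1)}$. The residual vector divided by $\sigma_{m(j)}$ is $\hat e=e-Pe+b$, where $b$ is deterministic, $Pb=0$, and $\|b\|_\infty\le n^{-1/4}$. The same tail bounds give
\[
\hat e_i=e_i+O(n^{-1/4}),\qquad S^2:=\|\hat e\|^2/(n-p)=1+O(n^{-1/2+o(1)}).
\]
Now $T_j=Y_j/S$ and $z_i^\top V^{-1}z_i=P_{ii}+\hat e_i^2/\|\hat e\|^2$, which proves (ii). If $|\theta_j|\le L$, differentiating weighted least squares with respect to the weight of record $i$ gives
\[
\psi_{ij}=\frac{u_{ij}\hat e_i}S+\frac{T_j}2\Big(u_{ij}^2-\frac{\hat e_i^2}{\|\hat e\|^2}\Big),
\]
which proves (iii).

By {\bf A2}, the $Y_j$ sharing an outcome have covariance matrix $I+O(n^{-\zeta+o(1)})$ in operator norm. Any $r$ of them therefore have joint density at most one. Hence
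\[
P\{K_m(x)\ge r\}\le(Cn^{1/2-\zeta}x/r)^r .
\]
A union bound over outcomes and dyadic $x\in[1/n,1]$ gives (iv) in that range. Smaller $x$ follow by monotonicity, and larger $x$ from {\bf A2}.
\end{proof}

\subsection*{S2. Proof of Theorem \ref{thm:main}(b) and (c)}

\begin{lemma}\label{lem:run}
Assume {\bf A1} and {\bf A2}. Let $w\to0$ with $w\ge n^{-1/2+\zeta/2}$. Let $\cC\subset[-L/4,L/4]$ have fixed size, and put $\nu_j=\sum_cE\nu((Y_j-c)/w)$. Suppose that, for a fixed $\eta>0$,
\begin{equation}\label{eq:afford}
\max_i\frac2{w^2}\sum_j\nu_ju_{ij}^2\le(1-\eta)\rho .
\end{equation}
Run Algorithm 1 with $\gamma=n^{-\zeta/20}$ and budget parameter $\rho/(1+C\gamma)$. It satisfies $(\rho,n^{\zeta/20})$-tCDP, and its $j$th verdict is wrong with probability at most $(1+o(1))\nu_j+O(1/(kn))$.
\end{lemma}

\begin{proof}
Privacy follows from Theorem \ref{thm:privacy}(a). Consider the ideal server on the event of Lemma \ref{lem:lin}. If $|\theta_j|>L$, then $|t|\ge L/2$, so the flipping probability and $J(t)$ are negligible. So are the charges, since $|\psi_{ij}|\le1$ by Lemma \ref{lem:smooth}. For the other queries, $|T_j-Y_j|=o(w)$. Because $\log\nu$ is Lipschitz, replacing $T_j$ by $Y_j$ changes the flipping probabilities and $J$ by a factor $1+o(1)$. The ideal server therefore has the stated error probability.

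By Theorem \ref{thm:privacy}(b), it remains to bound the bills outside an event of negligible probability. The bill of record $i$ is at most $(1+o(1))\sum_mW_m+o(1)$, where
\[
W_m=\tfrac12\sum_{j:\,m(j)=m}J(Y_j)\{u_{ij}^2e_{im}^2+o(1/n)\}
\]
and the $o(1/n)$ term is deterministic. The $W_m$ are independent.

Replace $e_{im}$ in $Y_j$ with an independent copy. When both are at most $L$ in size, $J(Y_j)$ changes by a factor $1+o(1)$. Hence $E\{J(Y_j)e_{im}^2\}\le(1+o(1))4\nu_j/w^2$, up to a negligible term. Applying \eqref{eq:afford}, and also its average over $i$, we get $\sum_mEW_m\le(1-\eta+o(1))\rho$.

On the event of Lemma \ref{lem:lin},
\[
W_m\le n^{-1+o(1)}w^{-2}\{K_m(L^2w)+1\}\le n^{-\zeta+o(1)} .
\]
The Chernoff bound for the variables $\min(W_m,n^{-\zeta/2})$ now shows that the bill exceeds $(1-\eta/2)\rho$ with negligible probability. A union bound over $i$ finishes the proof.
\end{proof}

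For fixed $\cC$ and $w\le n^{-\zeta/2}$, equation \eqref{eq:dens} and the exponential decay of $\nu$ give
\[
\nu_j=(2-\sqrt2+o(1))wf_j+\text{a negligible term}.
\]
The left side of \eqref{eq:afford} is then $(4-2\sqrt2+o(1))Fh/w+o(1)$. For (b), take $w=(1+2\eta)(4-2\sqrt2)Fh/\rho$ with $\eta<1/2$. Lemma \ref{lem:run} gives
\[
E(N)\le(2-\sqrt2+o(1))wF=(1+2\eta+o(1))\,\kappa F^2h/\rho ,
\]
and we let $\eta\to0$ slowly. For (c), take $w=n^{-1/2+\zeta/2}$. Both $Fh/w$ and $Fw$ then tend to zero. \qed

\subsection*{S3. Proof of Theorem \ref{thm:main}(a)}

Let $A=(A_{jc})$ be the array of reported bits, with missing replies filled in arbitrarily. Write $e_{-i,m}$ for $e_m$ without its $i$th entry. Define the sum of conditional mutual informations
\[
I_m=\sum_{i=1}^nI(A;e_{im}\mid e_{-i,m}).
\]

\begin{lemma}\label{lem:info}
For a $\rho$-KL private server, $\sum_mI_m\le\rho n$.
\end{lemma}
\begin{proof}
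Let $e_{i\cdot}$ collect the errors of record $i$, and $e_{-i\cdot}$ those of the other records. Since $P_{D^{-i}}$ depends only on $e_{-i\cdot}$,
\[
I(A;e_{i\cdot}\mid e_{-i\cdot})\le E\,{\rm KL}(P_D\|P_{D^{-i}})\le\rho .
\]
By the chain rule and independence, the left side equals
\[
\sum_mI\big(A,e_{-i\cdot},(e_{il})_{l<m};\,e_{im}\big)\ge\sum_mI(A,e_{-i,m};e_{im})=\sum_mI(A;e_{im}\mid e_{-i,m}).
\]
Now sum over $i$.
\end{proof}

The next inequality holds pointwise for both possible replies. This is why the lower bound needs no regularity of the server. For $a\in\{0,1\}$, let $\chi_a(x)$ be the indicator that $a\ne\mathbb I\{x>0\}$.

\begin{lemma}\label{lem:cal}
For every $\eta>0$, there are smooth functions $\lambda_0,\lambda_1$ and a bounded function $G$, all compactly supported, such that $\int G\ge8-4\sqrt2-\eta$ and
\[
-\lambda_a'(x)-\tfrac12\lambda_a(x)^2+(2+\eta)\chi_a(x)\ge G(x)\qquad\text{for all }a,x .
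\]
\end{lemma}
\begin{proof}
Let $Q_a=\chi_a\nu+(1-\chi_a)(1-\nu)$ and $\bar\lambda_a=(\log Q_a)'$. The function $\bar\lambda_a$ is Lipschitz, and $|\bar\lambda_a|\le2\chi_a+3\nu$. On either half-line, $\sqrt{Q_a}$ is the $\sech$ of $|x|+\log(1+\sqrt2)$ if $\chi_a=1$, and is its $\tanh$ otherwise. Since $\sech''/\sech=1-2\sech^2$ and $\tanh''/\tanh=-2\sech^2$, we have for $x\neq0$
\[
-\bar\lambda_a'-\tfrac12\bar\lambda_a^2+2\chi_a=-2\frac{(\sqrt{Q_a})''}{\sqrt{Q_a}}+2\chi_a=4\nu .
\]

Choose a smooth, compactly supported $\phi$ with $0\le\phi\le1$, $\phi=1$ on $[-R,R]$, and $|\phi'|\le1/R$. Then, for $x\ne0$,
\[
-(\phi\bar\lambda_a)'-\tfrac12(\phi\bar\lambda_a)^2+(2+2/R)\chi_a\ge(4\phi-3|\phi'|)\nu .
\]
Convolve this inequality with a smooth probability density $\varsigma$ supported on $[-1/R,1/R]$, and set $\lambda_a=(\phi\bar\lambda_a)*\varsigma$. Jensen's inequality gives $\lambda_a^2\le(\phi\bar\lambda_a)^2*\varsigma$. Also, $\chi_a*\varsigma\le\chi_a+\mathbb I\{|x|\le1/R\}$. For $R\ge2/\eta$, the required inequality follows with
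\[
G=\{(4\phi-3|\phi'|)\nu\}*\varsigma-(2+2/R)\,\mathbb I\{|x|\le1/R\}.
\]
As $R\to\infty$, $\int G\to4\int\nu=8-4\sqrt2$.
\end{proof}

Fix $\eta$, and let $[-R,R]$ now contain the supports of $\lambda_0$, $\lambda_1$, and $G$. Constants below may depend on $\eta$. Set
\[
w=(4-2\sqrt2)\frac F{\rho n},\qquad \ell_j(y)=\sum_{c\in\cC}\int_0^{(y-c)/w}\lambda_{A_{jc}}(x)\,dx .
\]
The function $\ell_j$ is bounded by $C$. For $r=1,2,3$, its $r$th derivative is bounded by $Cw^{-r}$ and vanishes unless $\dist(y,\cC)\le Rw$. For large $n$, at most one critical value is this close to $y$. Lemma \ref{lem:cal} therefore gives
\begin{equation}\label{eq:point}
-\ell_j''(y)-\tfrac12\ell_j'(y)^2\ge\frac1{w^2}\Big[\sum_cG\Big(\frac{y-c}w\Big)-(2+\eta)\,\mathbb I\{A_j\ne v(y)\}\Big].
\end{equation}

Fix an outcome $m$, write $e=e_m$, and let $j$ range over its queries. Let $\tilde e_i$ be a fresh standard normal variable, and let $\tilde E$ average over $\tilde e_i$ with $A$ and $e$ held fixed. Define
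\[
\delta_i=\tilde e_i-e_i,\qquad \Gamma_i=\sum_j\{\ell_j(Y_j+u_{ij}\delta_i)-\ell_j(Y_j)\}.
\]
We apply the variational inequality ${\rm KL}(P\|Q)\ge E_Pf-\log E_Qe^f$, with $P$ the law of $e_i$ given $(A,e_{-i})$ and $Q=N(0,1)$. It gives
\begin{equation}\label{eq:DV}
I_m\ge-E\sum_i\log\tilde Ee^{\Gamma_i}.
\end{equation}
Since $|\Gamma_i|\le Cn$ always, the event excluded in Lemma \ref{lem:lin} contributes a negligible amount. We work outside that event.

At most $K_m(Rw+\bar u|\delta_i|)$ terms of $\Gamma_i$ are nonzero, and each is at most $C\min(1,\bar u|\delta_i|/w)$ in size. By Lemma \ref{lem:lin}(iv), for every value of $\delta_i$,
\[
|\Gamma_i|\le C(L^2\bar u/w+n^{1/2-\zeta}\bar u)\,|\delta_i|\le n^{-\zeta+o(1)}|\delta_i| .
\]
Hence the values $|\tilde e_i|>L$ contribute negligibly to $\tilde Ee^{\Gamma_i}$.

Put $K=K_m((R+1)w)$, $a_i=\sum_j\ell_j'(Y_j)u_{ij}$, and $b_i=\sum_j\ell_j''(Y_j)u_{ij}^2$. For $|\tilde e_i|\le L$, Taylor's theorem gives
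\[
\Gamma_i=a_i\delta_i+\tfrac12b_i\delta_i^2+O\big(n^{-\zeta+o(1)}K/(nw^2)\big).
\]
Lemma \ref{lem:lin}(iv) also gives $|a_i|\le n^{-\zeta+o(1)}$ and $|b_i|\le n^{o(1)}K/(nw^2)\le n^{-2\zeta+o(1)}$. We expand the exponential and the logarithm to second order, using $\tilde E\delta_i=-e_i$ and $\tilde E\delta_i^2=1+e_i^2$. Up to a negligible term,
\[
-\log\tilde Ee^{\Gamma_i}=a_ie_i-\tfrac12b_i(1+e_i^2)-\tfrac12a_i^2+O\Big(n^{-\zeta+o(1)}\Big\{a_i^2+\frac K{nw^2}\Big\}\Big).
\]
By Lemma \ref{lem:lin}(i), {\bf A2}, and $w=O(n^{-\zeta})$,
\begin{align*}
\sum_ia_ie_i&=\sum_j\ell_j'(Y_j)(Y_j-\theta_j)=O(KL/w)=o(K/w^2),\\
\sum_i\tfrac12b_i(1+e_i^2)&=\sum_j\ell_j''(Y_j)+o(K/w^2),\\
\sum_ia_i^2&=\Big\|\sum_j\ell_j'(Y_j)u_j\Big\|^2=\sum_j\ell_j'(Y_j)^2+o(K/w^2).
\end{align*}
Substituting in \eqref{eq:DV}, we obtain, up to a negligible term,
\[
I_m\ge E\sum_j\{-\ell_j''(Y_j)-\tfrac12\ell_j'(Y_j)^2\}-o(w^{-2})\,EK_m((R+1)w).
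\]

Now sum over outcomes. By \eqref{eq:dens},
\[
\sum_mEK_m((R+1)w)=O(wF),\qquad\sum_{j,c}EG\Big(\frac{Y_j-c}w\Big)=\Big(\int G+o(1)\Big)wF .
\]
By Lemma \ref{lem:lin}(ii) and \eqref{eq:dens}, the expected number of queries with $v(T_j)\ne v(Y_j)$ is at most $Fn^{-1/2+o(1)}=o(wF)$. Thus Lemma \ref{lem:info} and \eqref{eq:point} give
\[
\rho nw^2\ge(8-4\sqrt2-\eta-o(1))\,wF-(2+\eta)E(N).
\]
The left side equals $(4-2\sqrt2)wF$. Since $\eta$ is arbitrary,
\[
E(N)\ge(2-\sqrt2-o(1))\,wF=(\kappa-o(1))F^2/(\rho n).\eqno\qed
\]

\subsection*{S4. Proof of Theorem \ref{thm:pure}}

The lower bound is Theorem \ref{thm:main}(a), applied with $\rho=\epsilon^2/2$ and a slightly smaller $\zeta$.

For the upper bound, let $\bar t_j(D)$ be $t(V)$ for query $j$, truncated to $[-B,B]$, where $B=1+\max_{c\in\cC}|c|$. Let $D^{-R}$ be $D$ with the positions in a set $R$ made blank. Put $r_0=n^{1-\zeta/2}$ and $Q=12(L+|\cC|)/\epsilon$. For a number $b=n^{o(1)}$ chosen below, call $D$ \emph{steady} if every set $R$ of size $r\le r_0$ satisfies
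\[
\#\{j:|\bar t_j(D)-\bar t_j(D^{-R})|>b\sqrt{r/n}\}\le r/Q .
\]
Let $s(D,a)$ be the smallest Hamming distance from $D$ to a steady dataset with verdict vector $a$. The set of $a$ for which this is finite does not depend on $D$. Release $a$ with probability proportional to $\exp\{-\epsilon s(D,a)/2\}$. The score has sensitivity one, so this satisfies $\epsilon$-DP (McSherry and Talwar, 2007).

We first show that the data are steady except with negligible probability. Fix $j$ and $R$, with $1\le r\le r_0$. By {\bf A1}, blanking $R$ leaves the Gram matrix of the design at least $1-rn^{-1+o(1)}$ times the original. Let $u^R$ be the new normalized residual of the first column, with zeros on $R$. The inner product $u_j^\top u^R$ is the ratio of the new and old lengths of that residual. Therefore
\[
u_j^\top u^R=1-O(rn^{-1+o(1)}),\qquad\|u^R-u_j\|^2\le rn^{-1+o(1)} .
\]
In units of $\sigma_j$, the numerator of the statistic changes from $\theta_j+u_j^\top e_j$ to $\theta_ju_j^\top u^R+(u^R)^\top e_j$. The residual sum of squares, originally $\chi^2_{n-p}$, falls by a $\chi^2_r$ variable. Gaussian and chi-squared tail bounds show that, except with probability $e^{-L^3}$, the statistic changes by at most
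\[
n^{o(1)}\big(|T_j|\,r/n+\sqrt{r/n}\big).
\]
If $|T_j|>2B$, the truncated statistic then does not change. Otherwise it changes by at most $b\sqrt{r/n}$, for some $b=n^{o(1)}$, $b\ge1$, that depends only on $B$, $L$, and the leverage bound.

The queries are independent. Hence the probability that $D$ is not steady is at most $\sum_{r\ge1}n^r(ke^{-L^3})^{r/Q}$, which is negligible.

Next, let $r_1=\lceil(C_3QbF)^2/n\rceil$ for a large constant $C_3$, and note that $n^{2\zeta}\le r_1<r_0$. By Lemma \ref{lem:lin}(ii), \eqref{eq:dens}, and the Chernoff bound, outside an event of negligible probability,
\[
\#\{j:\dist(T_j,\cC)\le2b\sqrt{r/n}\}\le C_3Fb\sqrt{r/n}\le r/Q\qquad(r_1\le r\le r_0).
\]
Suppose that this holds and that $D$ is steady. Let $s(D,a)\le r$, where $r_1\le r\le r_0$. Then $D$ and some steady dataset with verdicts $a$ coincide after at most $r$ positions are made blank. Apart from $2r/Q$ queries, their truncated statistics differ by at most $2b\sqrt{r/n}$. Thus $a$ contains at most $3r/Q$ wrong verdicts.

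There are at most $(2^{|\cC|}k)^{3r/Q}\le e^{\epsilon r/4}$ such vectors. The bound $e^{\epsilon r/4}$ also holds for $r>r_0$, since there are only $2^{|\cC|k}$ vectors in all. The true vector has score zero. The released score therefore exceeds $r_1$ with probability at most $\sum_{r>r_1}e^{-\epsilon r/4}$, which is negligible. Hence $E(N)\le3r_1/Q+o(1)=F^2n^{-1+o(1)}$. \qed

\subsection*{S5. Proof of Theorem \ref{thm:power}}

(a) Let $A_j$ indicate rejection. Set $r_j(y)=P_0(A_j=1\mid Y_j=y)$ and $\bar r=k^{-1}\sum_jr_j$. The conditional law of the data given $Y_j$ is the same under $P_0$ and $P_{j,\theta}$. The average power is therefore $E\bar r(\theta+Z)$, where $Z\sim N(0,1)$.

Under $P_0$, Pinsker's inequality, the chain rule, and independence give
\[
2\,{\rm Var}\{r_j(Z)\}\le I(A_j;Y_j)\le I(A;e_j)\le I_j .
\]
By Lemma \ref{lem:info} and convexity, ${\rm Var}\{\bar r(Z)\}\le\rho n/(2k)$. Also $E\bar r(Z)\le\alpha$. For fixed $\eta>0$, the set $\{\bar r>\alpha+\eta\}$ thus has standard normal measure at most $\rho n/(2k\eta^2)$. The upper normal quantile of this probability is $c^*+o(1)$, because $n/k\to0$. By the Neyman--Pearson lemma, the set has $N(\theta,1)$ measure at most $\Phi(|\theta|-c^*)+o(1)$. Hence the average power is at most $\Pi(\theta)+\eta+o(1)$, and $\eta$ is arbitrary.

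(b) Fix $\eta>0$. Use the critical values $\pm(c^*+\eta)$ and the width $w=1/c^*$. Note that $c^*\to\infty$, $c^*\le\sqrt{2L}$, and $\varphi(c^*)/c^*\sim n/k$. Every query has $\nu_j\le Cw$. A null query has
\[
\nu_j\le Cw\,\varphi(c^*+\eta)\int e^{-2|x|+(c^*+\eta)w|x|}\,dx\le C\,\frac nk\,e^{-\eta c^*}.
\]
The left side of \eqref{eq:afford} is therefore at most $C(c^*)^2\{e^{-\eta c^*}+n^{-\zeta+o(1)}\}=o(1)$.

By Lemma \ref{lem:run}, each verdict is wrong with probability $o(1)$. The server thus reports significance with probability at least $\Phi(|\theta_j|-c^*-\eta)-o(1)$. When $\theta_j=0$, it does so with probability at most $\alpha_n$, for a deterministic sequence $\alpha_n\to0$. Reject when the server reports significance, and otherwise reject with independent probability $\alpha-\alpha_n$. The level is then at most $\alpha$. Letting $\eta\to0$ slowly gives the stated power. \qed

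\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Adaptive target-charging with privacy filters and individual accounting (2026). arXiv:2612.17559.

Alabi, D. and Vadhan, S. (2022). Hypothesis testing for differentially private linear regression. arXiv:2206.14449.

Alghamdi, W. et al.\ (2023). Schr\"odinger mechanisms: optimal differential privacy mechanisms for small sensitivity. \emph{ISIT}.

Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}.

Barrientos, A. F., Reiter, J. P., Machanavajjhala, A., and Chen, Y. (2019). Differentially private significance tests for regression coefficients. \emph{J. Comput. Graph. Statist.} 28. arXiv:1705.09561.

Brown, G., Hopkins, S. B., and Smith, A. (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}.

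Brown, G., Linder, E., Majid, M., and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

Bun, M., Dwork, C., Rothblum, G. N., and Steinke, T. (2018). Composable and versatile privacy via truncated CDP. \emph{STOC}.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}.

Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: the price of online queries in differential privacy. \emph{SODA}.

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}.

Cohen, E. and Lyu, X. (2023). The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044.

Cuff, P. and Yu, L. (2016). Differential privacy as a mutual information constraint. \emph{CCS}.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. \emph{PODS}.

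Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.

Dwork, C., Naor, M., Reingold, O., Rothblum, G. N., and Vadhan, S. (2009). On the complexity of differentially private data release. \emph{STOC}.

Dwork, C., Su, W. J., and Zhang, L. (2021). Differentially private false discovery rate control. \emph{J. Privacy and Confidentiality} 11.

Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}.

Hopkins, S. B., Kamath, G., Majid, M., and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. \emph{STOC}.

Hung, E. K. H. (2026). Minimax signal detection in regression under differential privacy. arXiv:2611.04064.

Kazan, Z., Shi, K., Groce, A., and Bray, A. (2023). The test of tests: a framework for differentially private hypothesis testing. arXiv:2302.04260.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

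Modica, L. and Mortola, S. (1977). Un esempio di $\Gamma$-convergenza. \emph{Boll. Un. Mat. Ital. B} 14.

Papernot, N. et al.\ (2018). Scalable private learning with PATE. \emph{ICLR}.

Redberg, R., Zhu, Y., and Wang, Y.-X. (2023). Generalized PTR: user-friendly recipes for data-adaptive algorithms with differential privacy. arXiv:2301.00301.

Reiter, J. P., Oganian, A., and Karr, A. F. (2009). Verification servers: enabling analysts to assess the quality of inferences from public use data. \emph{Comput. Statist. Data Anal.} 53.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., and Stemmer, U. (2022). FriendlyCore: practical differentially private aggregation. \emph{ICML}.

\endgroup
\end{document}
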